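# An Elementary Proof of the Facchinei–Kanzow–Sagratella Convergence Theorem for Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facchinei, Kanzow and Sagratella applied a potential reduction method to the KKT conditions of a smooth quasi-variational inequality with convex parametric constraints. They showed that the Newton matrix is nonsingular under any of five structural conditions. If it is nonsingular at all interior points and the centering parameters stay away from one, then every accumulation point of the method yields a solution. Under a further coercivity condition and a constraint qualification, the iterates are bounded. We give a short, self-contained proof of these results with the same constants. A single inner product estimate, combined with Carathéodory's reduction, replaces the original arguments on spectra of matrix products and principal minors.

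**Key Words:** Quasi-variational inequality; KKT conditions; Potential reduction; Nonsingularity; Carathéodory's theorem

**Mathematics Subject Classification:** 65K10, 90C33, 90C51

## 1 Introduction

This paper simplifies the convergence analysis of an interior-point method for the Quasi-Variational Inequality (QVI). Given $F:\mathbb R^n\to\mathbb R^n$ and closed convex sets $K(x)\subseteq\mathbb R^n$, the QVI asks for a point $x\in K(x)$ with

$$F(x)^T(y-x)\ge 0\qquad\forall y\in K(x).\tag{1}$$

Early algorithms, such as that of Chan and Pang [1], relied on fixed point arguments and on the moving set structure $K(x)=c(x)+Q$. Facchinei, Kanzow and Sagratella [6] covered several further classes of constraints. Extending work on generalized Nash games [3], they applied the potential reduction method of Monteiro and Pang [9] to the Karush-Kuhn-Tucker (KKT) system of (1). Later contributions include a semismooth Newton method [5], conditions excluding nonoptimal stationary points of merit functions [4], and a progressive decoupling method [7].

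The main result of [6] is the global convergence of the interior-point method on these classes. It is spread over Theorems 2–12 of that paper (we use the numbering of the preprint), and we collect it in Theorem 1 below. Its core is the nonsingularity of a Jacobian $JH$, for which [6] uses two different spectral arguments. For moving sets, a semidefinite matrix is factored and the spectra of two matrix products are compared. For variable right-hand sides, a Schur complement is shown to be a $P_0$-matrix by inspecting its principal minors; it is then rescaled, and the location of the real eigenvalues of $P_0$-matrices is invoked. Bilinear constraints also pass through the $P_0$ criterion, while convergence itself is quoted from [9].

The proof given here differs as follows.

- Moving sets and variable right-hand sides both follow from Lemma 2, whose proof is one chain of inequalities. The link is that the equation for a fixed kernel vector is linear in the interior-point weights. The weights can therefore be changed until only linearly independent constraints remain.
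- The other three classes follow directly from the kernel equation. No determinants, matrix square roots, eigenvalues of nonsymmetric matrices or theorems on $P_0$-matrices are needed.
- Convergence and boundedness are proved directly. No result of [6] or [9] is assumed.

One hypothesis in [6], for binary constraints, has to be read as requiring that every variable be constrained. Remark 2 shows that the assertion is false otherwise.

Several ingredients have earlier sources. The elimination in Lemma 1, the norm estimate used in Lemma 2 and the role of row sets of full rank are all in [6], and Subsection 3.4 only condenses arguments given there. Testing a kernel equation by an inner product is standard for monotone complementarity problems, see [8]. Wachsmuth [11] uses the corresponding pairing of $F$ with $I-c$ to prove unique solvability for moving sets. Reduction to independent rows is familiar from bounds on scaled projections [10], and Carathéodory's theorem is applied to multipliers of generalized Nash games in [2]. Section 4 specializes the reasoning of [9] and ends with the usual normalization of unbounded multipliers. Our contribution is the common treatment of the two norm conditions and the shorter proof that results.

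Section 2 states the algorithm and the theorem. Section 3 proves nonsingularity, and Section 4 proves convergence and boundedness.

*Notation:* Norms are Euclidean for vectors and spectral for matrices. We write $JF$ for the Jacobian, $\circ$ for the componentwise product and $e_j$ for the $j$-th unit vector. The $i$-th row of a matrix $M$ is $M_i$, and $M_\alpha$ consists of the rows indexed by $\alpha$. For square $M$, $\mu(M)$ is the least eigenvalue of $\frac12(M+M^T)$, so that $v^TMv\ge\mu(M)\|v\|^2$. Positive definite matrices need not be symmetric. We call $M$ a $P_0$-matrix ($P$-matrix) if every $u\ne0$ has an index $j$ with $u_j\neq 0$ and $u_j(Mu)_j\ge0$ ($>0$). A row vector $b$ is *$j$-dominant* if $b_j\ge\sum_{l\ne j}|b_l|$, and *strictly* so if this inequality is strict.

## 2 The Algorithm and the Main Theorem

Let $K(x)=\{y\mid g(y,x)\le0\}$, where $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ and $m\ge1$.

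**Assumption 1** Every function $g_i(\cdot,x)$ is convex and $C^1$.

Put

$$h(x):=g(x,x),\qquad G(x):=J_yg(x,x),\qquad L(x,\lambda):=F(x)+G(x)^T\lambda .$$

**Assumption 2** The mappings $F$, $h$ and $G$ are $C^1$.

With slack variables $w$ and $z=(x,\lambda,w)$, the KKT conditions of (1) read

$$H(z):=\begin{pmatrix}L(x,\lambda)\\ h(x)+w\\ \lambda\circ w\end{pmatrix}=0,\qquad \lambda\ge0,\quad w\ge0.\tag{2}$$

If $z$ solves (2), then $x$ solves (1). Indeed, $h(x)\le0$ and $\lambda^Th(x)=0$, and for $y\in K(x)$ convexity gives

$$F(x)^T(y-x)=-\lambda^TG(x)(y-x)\ge\lambda^T\big(h(x)-g(y,x)\big)\ge0 .$$

The method works in the open set $Z_I:=\{z\mid \lambda>0,\ w>0,\ h(x)+w>0\}$. Fix $\zeta>m$ and define the potential $\psi(z):=p(H(z))$ on $Z_I$, where

$$p(r):=2\zeta\log\|r\|-\sum_{i=1}^{2m}\log r_{n+i},\qquad r\in\mathbb R^n\times(0,\infty)^{2m}.$$

Let $\Pi$ be the orthogonal projection onto the line spanned by $(0_n,1_{2m})$. It sets the first $n$ entries of a vector to zero and replaces the others by their mean.

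**Algorithm 1** ([6, 9])

(S.0) Take $z^0\in Z_I$ and $\beta,\gamma\in(0,1)$. Repeat the following for $k=0,1,\dots$

(S.1) Pick $\rho_k\in[0,1)$ and solve $JH(z^k)d^k=-H(z^k)+\rho_k\Pi H(z^k)$.

(S.2) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ satisfying

$$z^k+td^k\in Z_I,\qquad \psi(z^k+td^k)\le\psi(z^k)+\gamma t\,\nabla\psi(z^k)^Td^k.\tag{3}$$

(S.3) Put $z^{k+1}:=z^k+t_kd^k$.

We have omitted the stopping test $H(z^k)=0$ of [6], which is never met in $Z_I$.

The structural conditions refer to a pair $(x,\lambda)$ with $\lambda>0$. We abbreviate

$$A:=J_xL(x,\lambda),\qquad G:=G(x),\qquad B:=Jh(x).$$

Wherever they occur, $q$ is $C^2$ and $c$ is $C^1$.

**(N1) Moving set.** We have $g(y,x)=q(y-c(x))$ with each $q_i$ convex, $JF(x)$ is nonsingular, and

$$\|Jc(x)\|\,\|JF(x)^{-1}\|\le\mu\big(JF(x)^{-1}\big).$$

**(N2) Variable right-hand side.** We have $g(y,x)=q(y)-c(x)$, $A$ is positive definite, and

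$$\|Jc(x)\|\,\|A^{-1}\|\,\|G\|\le\mu^+ .$$

Here $\mu^+$ is the least positive eigenvalue occurring among the principal submatrices of $\frac12G(A^{-1}+A^{-T})G^T$, or $+\infty$ if there is none.

**(N3) Moving bounds.** Each constraint has the form $g_i(y,x)=\pm(y_{j(i)}-c_i(x))$. For every $j$, the row $JF(x)_j$ and the rows $e_j^T-Jc_i(x)$ with $j(i)=j$ are $j$-dominant, and at least one of these rows is strictly so.

**(N4) Binary constraints.** Each $g_i$ depends only on one pair $(y_{j(i)},x_{j(i)})$. With $\kappa_i:=G_{i,j(i)}B_{i,j(i)}$, either

- $A$ is a $P$-matrix and all $\kappa_i\ge0$, or
- $A$ is a $P_0$-matrix, all $\kappa_i>0$, and every $j$ equals $j(i)$ for some $i$.

**(N5) Proportional gradients.** The matrix $A$ is positive definite, and $B=\Delta G$ for a nonnegative diagonal matrix $\Delta$.

**Theorem 1** (Facchinei, Kanzow and Sagratella) *Let Assumptions 1 and 2 hold.*

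*(a) If $\lambda>0$ and one of (N1)–(N5) holds at $(x,\lambda)$, then $JH(x,\lambda,w)$ is nonsingular for every $w>0$.*

*(b) Suppose that $JH$ is nonsingular on $Z_I$ and $\limsup_k\rho_k<1$. Then Algorithm 1 is well defined, $\{H(z^k)\}$ is bounded, and every accumulation point of $\{z^k\}$ solves (2), so that its $x$-part solves the QVI.*

*(c) In addition to the hypotheses of (b), suppose that*

- *(B1) $\|\max\{0,h(x)\}\|\to\infty$ as $\|x\|\to\infty$;*
- *(B2) for each $x$ there is a $u$ with $G(x)_iu<0$ for all $i$ such that $h_i(x)\ge0$.*

*Then $\{z^k\}$ is bounded. In particular, the QVI has a solution.*

**Remark 1** Parts (b) and (c) are Theorems 2 and 12 of [6], and Lemma 1 below is Theorem 3 there. Part (a) covers the remaining theorems:

| Condition | Result in [6] | Comment |
|---|---|---|
| (N1) | Theorem 4 | |
| (N2) | Theorems 5, 6, 9 | For $q(y)=Ey-b$ we have $A=JF(x)$ and $G=E$. |
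| (N3) | Theorems 7, 8 | A constant bound on $y_j$ supplies the strictly dominant row $e_j^T$. |
| (N4) | Theorem 10 | See Remark 2. |
| (N5) | Theorem 11 | Constraints independent of $x$ have $\Delta_{ii}=1$. Bilinear constraints $x^TQ_iy\le b_i$ with $Q_i$ symmetric have $\Delta_{ii}=2$. |

As in [6], part (a) is local: its proof needs smoothness only near the points where derivatives are evaluated.

## 3 Nonsingularity of the Jacobian

In this section we prove Theorem 1(a). We first give two general lemmas and then turn to the individual classes. Fix $z=(x,\lambda,w)$ with $\lambda,w>0$, and put $\delta_i:=\lambda_i/w_i$ and $D:=\operatorname{diag}(\delta_1,\dots,\delta_m)$.

### 3.1 Two General Lemmas

**Lemma 1** *The matrix $JH(z)$ is nonsingular if and only if $N:=A+G^TDB$ is nonsingular.*

*Proof* A vector $(u,v,s)$ lies in the kernel of $JH(z)$ exactly when

$$Au+G^Tv=0,\qquad Bu+s=0,\qquad w\circ v+\lambda\circ s=0 .$$

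These equations are equivalent to $s=-Bu$, $v=DBu$ and $Nu=0$. □

The next lemma accounts for both of the norm bounds in (N1) and (N2).

**Lemma 2** *Let $M\in\mathbb R^{n\times n}$ be nonsingular, and let $E,C\in\mathbb R^{\nu\times n}$ satisfy*

$$\|C\|\,\|M^{-1}\|\,\|E\|\le\mu(EM^{-1}E^T).\tag{4}$$

*Then $M+E^TS(E-C)$ is nonsingular for every symmetric positive semidefinite $S\in\mathbb R^{\nu\times\nu}$.*

*Proof* Let $u$ be in the kernel, and put $b:=(E-C)u$ and $v:=Sb$. Then $u=-M^{-1}E^Tv$, and (4) gives

$$0\le b^TSb=v^T(E-C)u=v^TCM^{-1}E^Tv-v^TEM^{-1}E^Tv\le0 .$$

Since $S$ is symmetric and positive semidefinite, $b^TSb=0$ implies $Sb=0$. Thus $v=0$, and so $u=0$. □

### 3.2 Moving Sets

*Proof of (a) under (N1)* Put $C:=Jc(x)$. The chain rule gives

$$B=G(I-C),\qquad A=JF(x)+W(I-C),\qquad W:=\sum_{i=1}^m\lambda_i\nabla^2q_i(x-c(x)).$$

Hence $N=JF(x)+S(I-C)$, where $S:=W+G^TDG$ is symmetric and positive semidefinite. Apply Lemma 2 with $M=JF(x)$ and $E=I$. □

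### 3.3 Variable Right-hand Sides

Here $B=G-C$ with $C:=Jc(x)$, so $N=A+G^TD(G-C)$ already has the form required by Lemma 2. The only obstacle is that $\mu(GA^{-1}G^T)=0$ when the rows of $G$ are dependent. We remove it by changing the weights while keeping the kernel vector.

*Proof of (a) under (N2)* Let $Nu=0$. Then there is a representation

$$-Au=\sum_{i\in\alpha}s_i\,(B_iu)\,G_i^T,\qquad s_i\ge0,\tag{5}$$

namely the one with $\alpha=\{1,\dots,m\}$ and $s_i=\delta_i$. Choose a representation (5) with $|\alpha|$ minimal.

The vectors $(B_iu)G_i^T$, $i\in\alpha$, are linearly independent by Carathéodory's argument. Otherwise they satisfy a linear relation with coefficients $\sigma_i$, at least one of them positive. Replacing $s$ by $s-t\sigma$, where $t=\min\{s_i/\sigma_i\mid\sigma_i>0\}$, would then remove an index from (5).

If $\alpha$ is empty, then $Au=0$ and $u=0$. Otherwise $G_\alpha$ has full row rank. Since $A^{-1}$ is positive definite, so is $G_\alpha A^{-1}G_\alpha^T$, and its symmetric part is one of the principal submatrices in (N2). Deleting rows does not increase the norm of a matrix, so

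$$\|C_\alpha\|\,\|A^{-1}\|\,\|G_\alpha\|\le\mu^+\le\mu(G_\alpha A^{-1}G_\alpha^T).$$

Equation (5) says that $\big(A+G_\alpha^T\operatorname{diag}(s)(G_\alpha-C_\alpha)\big)u=0$. Lemma 2 now gives $u=0$. □

### 3.4 Moving Bounds and Binary Constraints

In these two classes each row of $G$ is a multiple of a coordinate vector. Given $u\ne0$, we find an index $j$ with $u_j(Nu)_j>0$.

*Proof of (a) under (N3)* Since $G$ is constant, $A=JF(x)$ and

$$N_j=JF(x)_j+\sum_{i:\,j(i)=j}\delta_i\big(e_j^T-Jc_i(x)\big).$$

Choose $j$ with $|u_j|$ maximal. Every row vector $b$ satisfies $u_j(bu)\ge\big(b_j-\sum_{l\ne j}|b_l|\big)u_j^2$. Thus every term of $N_j$ contributes a nonnegative amount to $u_j(Nu)_j$, and at least one contributes a positive amount. □

*Proof of (a) under (N4)* Both $G_i$ and $B_i$ are multiples of $e_{j(i)}^T$, so

$$u_j(Nu)_j=u_j(Au)_j+u_j^2\sum_{i:\,j(i)=j}\delta_i\kappa_i .$$

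Choose $j$ as in the definition of a $P$-matrix or a $P_0$-matrix. Both terms on the right are nonnegative. The first is positive under the first alternative of (N4), and the second is positive under the second. □

**Remark 2** Theorem 10(b) of [6] asks for $G_{ij}B_{ij}>0$ "for all $i$ and $j$". Taken literally, this implies the second alternative of (N4). If it is imposed only for $j=j(i)$, then every variable must also be required to occur in a constraint. To see this, take $n=2$, $m=1$, $F=0$ and $g(y,x)=y_1$. Then $A=0$ is a $P_0$-matrix and $\kappa_1=1$, but $N=\operatorname{diag}(\delta_1,0)$ is singular. The box constraints in [6, Corollary 6] involve every variable and are covered by (N4).

### 3.5 Proportional Gradients and Bilinear Constraints

*Proof of (a) under (N5)* For $u\ne0$ we have $u^TNu=u^TAu+(Gu)^TD\Delta(Gu)>0$. □

## 4 Convergence and Boundedness

Throughout this section the hypotheses of Theorem 1(b) hold. Since every $\rho_k<1$ and $\limsup_k\rho_k<1$, we have $\bar\rho:=\sup_k\rho_k<1$. Put $\omega:=2(\zeta-m)>0$. The potential can then be written as

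$$p(r)=\omega\log\|r\|+\sum_{i=1}^{2m}\log\frac{\|r\|}{r_{n+i}},\tag{6}$$

where every term of the sum is nonnegative and invariant under positive scaling of $r$.

### 4.1 Decrease of the Potential

The right-hand side in (S.1) combines a scaling, which lowers the potential, with an averaging, which cannot raise it.

**Lemma 3** *For $r\in\mathbb R^n\times(0,\infty)^{2m}$ and $\rho\in[0,1)$,*

$$\nabla p(r)^T(-r+\rho\Pi r)\le-(1-\rho)\,\omega .$$

*Proof* Write $-r+\rho\Pi r=-(1-\rho)r+\rho(\Pi r-r)$. By (6), $p(tr)=p(r)+\omega\log t$ for $t>0$, so $\nabla p(r)^Tr=\omega$.

On the segment from $r$ to $\Pi r$ the norm is at most $\|r\|$. The concave function $\sum_i\log r_{n+i}$ is at least as large at $\Pi r$ as at $r$, by the arithmetic-geometric mean inequality, and hence also on the whole segment. Therefore $p\le p(r)$ on the segment, which gives $\nabla p(r)^T(\Pi r-r)\le0$. □

**Lemma 4** *For each $\bar z\in Z_I$ there are a neighborhood $U\subseteq Z_I$ of $\bar z$ and an $\varepsilon>0$ such that, whenever $z^k\in U$, the stepsize $t_k$ exists and $\psi(z^{k+1})\le\psi(z^k)-\varepsilon$.*

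*Proof* The direction

$$d=d(z,\rho):=JH(z)^{-1}\big(-H(z)+\rho\Pi H(z)\big)$$

is continuous on $Z_I\times[0,\bar\rho]$. It is therefore bounded for $z$ near $\bar z$, uniformly in $\rho$. The chain rule and Lemma 3 give $\nabla\psi(z)^Td\le-\theta$, where $\theta:=(1-\bar\rho)\omega>0$.

Since $Z_I$ is open and $\nabla\psi$ is continuous, we can choose $U$ and a power $\tau$ of $\beta$ such that, for all $z\in U$, $\rho\in[0,\bar\rho]$ and $t\in[0,\tau]$, we have $z+td\in Z_I$ and

$$\nabla\psi(z+td)^Td\le\nabla\psi(z)^Td+(1-\gamma)\theta\le\gamma\nabla\psi(z)^Td .$$

Integrating over $[0,\tau]$ shows that $t=\tau$ satisfies (3) whenever $z^k\in U$. Hence $t_k\ge\tau$, and we may take $\varepsilon:=\gamma\tau\theta$. □

### 4.2 Accumulation Points

*Proof of Theorem 1(b)* Lemma 4, applied at each iterate, shows that the algorithm is well defined and that $\psi(z^k)$ decreases. By (6),

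$$\|H(z^k)\|\le R:=\exp\big(\psi(z^0)/\omega\big)\qquad\text{for all }k.\tag{7}$$

Let a subsequence converge to $\bar z=(\bar x,\bar\lambda,\bar w)$. Then $\bar\lambda,\bar w\ge0$. Suppose that $H(\bar z)\ne0$. The last $2m$ entries of $H(\bar z)$ must then be positive, since otherwise (6) would force $\psi(z^k)\to+\infty$ along the subsequence. Thus $h(\bar x)+\bar w>0$ and $\bar\lambda\circ\bar w>0$, so $\bar z\in Z_I$.

It follows that the decreasing sequence $\psi(z^k)$ converges to the finite value $\psi(\bar z)$. But by Lemma 4 it drops by at least a fixed $\varepsilon>0$ infinitely often, a contradiction. Hence $\bar z$ solves (2). □

### 4.3 Boundedness of the Iterates

*Proof of Theorem 1(c)* By (7) and $z^k\in Z_I$, we have $h_i(x^k)<h_i(x^k)+w_i^k\le R$ for all $i$. So $\{x^k\}$ is bounded by (B1), and then $\{w^k\}$ is bounded too. For the same reasons,

$$\|F(x^k)+G(x^k)^T\lambda^k\|\le R,\qquad \lambda_i^kh_i(x^k)\ge-\lambda_i^kw_i^k\ge-R.\tag{8}$$

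Suppose that $\{\lambda^k\}$ is unbounded. Pass to a subsequence with $\|\lambda^k\|\to\infty$, $x^k\to\bar x$ and $\lambda^k/\|\lambda^k\|\to\eta$, where $\eta\ge0$ and $\|\eta\|=1$. Dividing (8) by $\|\lambda^k\|$ and taking limits gives

$$G(\bar x)^T\eta=0,\qquad \eta_ih_i(\bar x)\ge0\quad\text{for all }i.$$

In particular, $h_i(\bar x)\ge0$ whenever $\eta_i>0$. The vector $u$ provided by (B2) at $\bar x$ then yields $0=\eta^TG(\bar x)u<0$, a contradiction.

Hence $\{z^k\}$ is bounded. It has an accumulation point, whose $x$-part solves the QVI by (b). □

## 5 Conclusions

We have reproved the nonsingularity, convergence and boundedness theorems of [6], with the reading of the binary case given in Remark 2. The conditions for moving sets and for variable right-hand sides turn out to be two instances of inequality (4). In the first, $E$ is the identity. In the second, $E$ consists of linearly independent constraint gradients selected from a kernel vector.

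## References

1. Chan, D., Pang, J.-S.: The generalized quasi-variational inequality problem. Math. Oper. Res. 7, 211–222 (1982)
2. Choi, J., Nie, J., Tang, X., Zhong, S.: Generalized Nash equilibrium problems with quasi-linear constraints. arXiv:2405.03926 (2024)
3. Dreves, A., Facchinei, F., Kanzow, C., Sagratella, S.: On the solution of the KKT conditions of generalized Nash equilibrium problems. SIAM J. Optim. 21, 1082–1108 (2011)
4. Dreves, A., Sagratella, S.: Nonsingularity and stationarity results for quasi-variational inequalities. J. Optim. Theory Appl. 185, 711–743 (2020)
5. Facchinei, F., Kanzow, C., Karl, S., Sagratella, S.: The semismooth Newton method for the solution of quasi-variational inequalities. Comput. Optim. Appl. 62, 85–109 (2015)
6. Facchinei, F., Kanzow, C., Sagratella, S.: Solving quasi-variational inequalities via their KKT conditions. Math. Program. 144, 369–412 (2014). Preprint 305, Institute of Mathematics, University of Würzburg (January 2012)
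7. Jardim, M., Sagastizábal, C., Solodov, M.: Solving quasi-variational inequalities using the progressive decoupling of linkages. arXiv:2608.27694 (2026)
8. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science 538. Springer, Berlin (1991)
9. Monteiro, R.D.C., Pang, J.-S.: A potential reduction Newton method for constrained equations. SIAM J. Optim. 9, 729–754 (1999)
10. Todd, M.J.: A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. Oper. Res. 38, 1006–1018 (1990)
11. Wachsmuth, G.: Elliptic quasi-variational inequalities under a smallness assumption: Uniqueness, differential stability and optimal control. arXiv:1909.02934 (2019)
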